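# On Extragradient Methods with Space Dilation and Width-Adaptive Rates for Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shutaywi, Kumam, Rehman and Sombut proved that an adaptive extragradient method converges strongly to the minimum-norm solution of a pseudomonotone, Lipschitz-type, jointly weakly continuous equilibrium problem in a Hilbert space. Their theorem gives no rate. Its hypotheses force the subgradients on a ball to form a relatively compact set, whose Kolmogorov widths $d_j$ therefore tend to zero. Under the same hypotheses, with pseudomonotonicity required only with respect to the solution set, we construct a method that has the same strong limit and adapts to these widths without knowing them. After $k$ extragradient steps its residual is always $O(k^{-1/2})$. The residual is $O(k^{-(2\alpha+1)/4})$ if $d_j=O(j^{-\alpha})$ with $\alpha>1/2$, and $O(\exp(-ck^{\beta/(1+\beta)}))$ if $d_j=O(e^{-\gamma j^\beta})$. For the class with the weakened pseudomonotonicity condition, no deterministic method has better worst-case exponents. The bounds count only the steps that use the bifunction. The method also computes finite-dimensional Gaussian centroids and variable-metric projections.

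**Keywords:** equilibrium problem; strong convergence theorems; Lipschitz-type condition; Kolmogorov widths; optimal rates

**MSC:** 47J25; 47J20; 65K15; 41A46

## 1. Introduction

Let $\Sigma$ be a nonempty closed convex subset of a real Hilbert space $\Pi$, and let $\mathcal R:\Pi\times\Pi\to\mathbb R$ satisfy $\mathcal R(x,x)=0$ on $\Sigma$. The *equilibrium problem* [1] is:

$$\text{Find } z\in\Sigma \text{ such that } \mathcal R(z,y)\ge0,\quad \forall y\in\Sigma. \tag{1}$$

We write $EP$ for its solution set and $s^*$ for the solution of least norm. Variational inequalities, saddle point problems and Nash equilibrium problems all have this form. We measure the quality of $x\in\Sigma$ by the *residual*

$$E(x)=\Big\|x-\arg\min_{v\in\Sigma}\big\{\mathcal R(x,v)+\tfrac12\|x-v\|^2\big\}\Big\|.$$

When $\mathcal R(x,\cdot)$ is convex and continuous, $E$ vanishes exactly on $EP$.

Tran et al. [2] extended Korpelevich's extragradient method [3] to (1). One *extragradient step* from $s$ computes

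$$m=\arg\min_{v\in\Sigma}\big\{\lambda\mathcal R(s,v)+\tfrac12\|s-v\|^2\big\},\qquad r=\arg\min_{v\in\Sigma}\big\{\lambda\mathcal R(m,v)+\tfrac12\|s-v\|^2\big\}. \tag{2}$$

Wang et al. [4] obtained strong convergence by following (2) with the non-convex combination

$$s_{k+1}=P_\Sigma\big[\phi_ks_k+(1-\phi_k)r_k-\phi_k\delta_ks_k\big], \tag{3}$$

where $\phi_k\to0$, $\sum\phi_k=\infty$ and $0<\delta\le\delta_k<1$. Shutaywi et al. [5] added an adaptive step size and solved the second subproblem over a half-space. Their main theorem gives $s_k\to s^*$ for solvable problems in which $\mathcal R$ is pseudomonotone, of Lipschitz type, jointly weakly continuous, and convex in its second variable.

Strong convergence is also known without pseudomonotonicity, provided the Minty problem is solvable [6,7]. The rates known to us are of two kinds.

The first kind is independent of the dimension. For pseudomonotone variational inequalities, the best residual among $k$ extragradient iterates is $O(k^{-1/2})$ [8]. For monotone operators, recent work gives best-iterate estimates of this order for a strongly convergent scheme [9] and a parameter-free last-iterate rate $o(k^{-1/2})$ [10]. Anchoring gives $O(k^{-1})$ for smooth convex–concave problems [11].

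The second kind is geometric but depends on the ambient dimension. An example is the ellipsoid method of Anagnostides et al. [12] for variational inequalities with a Minty solution. Such bounds give no information in infinite dimensions.

The objective of this study is to strengthen the main theorem of [5] by a rate that adapts to the compactness hidden in its own hypotheses. We prove the following.

- One method, with no problem-dependent parameter, converges strongly to $s^*$ and obeys an explicit complexity bound in terms of the Kolmogorov widths $d_j$ of the subgradients (Theorems 1 and 2). No error bound or regularity of the solution is assumed, and no approximating subspace has to be known.
- If $d_j=O(j^{-\alpha})$, the current iterate has residual $O(k^{-\max\{1/2,(2\alpha+1)/4\}})$. This is faster than $k^{-1/2}$ when $\alpha>1/2$, and faster than $k^{-1}$ when $\alpha>3/2$. Exponentially decaying widths give superpolynomial rates, and finite rank gives a geometric rate. In contrast, the residuals of (3) need not be summable even on the real line (Example 1).
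- The polynomial and stretched exponential exponents, and hence the threshold $\alpha=1/2$, are optimal for deterministic methods on the class we treat (Theorem 3). In this class pseudomonotonicity is required only with respect to $EP$, as in [13]. We do not prove optimality on the pseudomonotone subclass.

The closest earlier algorithm is that of [12], which also uses an extragradient step to produce a deep cut. We borrow several other ideas:

- cuts through a centroid [14], and their log-concave version from learning theory [15];
- Shor's space dilation [16];
- determinant estimates of the kind used in [17,18];
- the Haugazeau-type passage from a norm bound to strong convergence [19].

The lower bound combines a resisting bisection oracle [20] with a hidden path in the spirit of [21,22]. The path is built from a map modelled on that of Lin and Sternfeld [23].

Section 2 collects definitions and lemmas. Section 3 presents the methods, their analysis and the lower bound. Section 4 treats variational inequalities and fixed-point problems, and Section 5 gives examples.

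## 2. Preliminaries

We write $\partial_2\mathcal R(x,y)$ for the subdifferential of $\mathcal R(x,\cdot)$ at $y$ and $N_\Sigma$ for the normal cone of $\Sigma$. We put $[t]_+=\max\{t,0\}$ and $\ln^+t=\ln\max\{t,1\}$. For a bounded self-adjoint positive invertible operator $M$, let $\|x\|_M=\langle Mx,x\rangle^{1/2}$. The associated distance to a set is $\operatorname{dist}_M$, and it equals $+\infty$ for the empty set. The operator $x\mapsto\langle\omega,x\rangle\omega$ is denoted by $\omega\otimes\omega$.

**Lemma 1** ([24]). *Let $h:\Pi\to\mathbb R$ be convex and continuous, let $\lambda>0$, and let $y_\lambda$ minimize $\lambda h+\frac12\|s-\cdot\|^2$ over $\Sigma$. There is $\omega\in\partial h(y_\lambda)$ with $s-y_\lambda-\lambda\omega\in N_\Sigma(y_\lambda)$. For every such $\omega$ and all $z\in\Sigma$,*

$$\|s-y_\lambda\|^2+\|y_\lambda-z\|^2-\|s-z\|^2\le2\lambda\langle\omega,z-y_\lambda\rangle\le2\lambda\big(h(z)-h(y_\lambda)\big). \tag{4}$$

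*Moreover, $\|s-y_\lambda\|/\lambda$ is nonincreasing in $\lambda$.*

**Definition 1.** Let $Q\subset\Pi$ be a finite intersection of closed half-spaces, and let $W$ be a finite-dimensional subspace containing their normals. For $\sigma>0$, let $\mu_\sigma(Q)$ be the measure of $Q\cap W$ under the Gaussian law $N(0,\sigma^2I_W)$. If $\mu_\sigma(Q)>0$, the *Gaussian centroid* of $Q$ is the mean of this law conditioned on $Q\cap W$. Neither object depends on $W$, because the Gaussian law is a product measure.

**Lemma 2** (Grünbaum's inequality for log-concave laws [25]). *For a probability measure on $\mathbb R^p$ with a log-concave density, every half-space whose boundary contains the mean has measure between $1/e$ and $1-1/e$.*

**Lemma 3** (Šidák [26]). *If $(X_1,\dots,X_T)$ is a centred Gaussian vector and $t>0$, then $\Pr(\max_i|X_i|\le t)\ge\prod_i\Pr(|X_i|\le t)$.*

**Definition 2.** The *Kolmogorov widths* of a nonempty bounded set $K\subset\Pi$ are

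$$d_j(K)=\inf_{\dim V\le j}\ \sup_{\omega\in K}\operatorname{dist}(\omega,V),\qquad j=0,1,\dots,$$

where $V$ ranges over linear subspaces.

We assume the following conditions throughout.

- **(R1)** $\mathcal R(x,x)=0$ on $\Sigma$, $EP\ne\emptyset$, and $\mathcal R(y,z)\le0$ for all $y\in\Sigma$ and $z\in EP$.
- **(R2)** There are $c_1,c_2>0$ such that, for all $x,y,z\in\Sigma$,
$$\mathcal R(x,z)\le\mathcal R(x,y)+\mathcal R(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2.$$
- **(R3)** If $x_i\rightharpoonup x$ and $y_i\rightharpoonup y$ in $\Pi$, then $\mathcal R(x_i,y_i)\to\mathcal R(x,y)$.
- **(R4)** $\mathcal R(x,\cdot)$ is convex on $\Pi$ for each $x$.

Recall that $\mathcal R$ is *pseudomonotone* if $\mathcal R(x,y)\ge0$ implies $\mathcal R(y,x)\le0$ on $\Sigma$. This implies the last part of (R1), so the hypotheses of [5] imply ours.

**Lemma 4.** *The set $EP$ is closed and convex, so $s^*=P_{EP}(0)$ is well defined. Put $\rho=\|s^*\|$. The set*

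$$K=\bigcup\big\{\partial_2\mathcal R(x,y):\ x,y\in\Sigma,\ \|x\|,\|y\|\le12(1+\rho)\big\}$$

*is relatively compact in norm.*

**Proof.** Suppose that $z\in\Sigma$ and $\mathcal R(y,z)\le0$ for all $y\in\Sigma$. For $y\in\Sigma$ and $y_t=z+t(y-z)$ with $0<t<1$, convexity gives $0=\mathcal R(y_t,y_t)\le t\mathcal R(y_t,y)$. Letting $t\to0$ shows that $z\in EP$. With (R1), this gives $EP=\bigcap_{y\in\Sigma}\{z\in\Sigma:\mathcal R(y,z)\le0\}$, which is closed and convex.

By (R3), $\mathcal R$ is bounded on bounded sets. A nonzero $\omega\in\partial_2\mathcal R(x,y)$ satisfies $\|\omega\|\le\mathcal R(x,y+\omega/\|\omega\|)-\mathcal R(x,y)$, so $K$ is bounded.

Take $\omega_i\in\partial_2\mathcal R(x_i,y_i)$ as in the definition of $K$. After passing to a subsequence, $x_i$ and $y_i$ converge weakly, and $h_i=\omega_i-\omega\rightharpoonup0$ for some $\omega$. Then (R3) gives

$$\|h_i\|^2=\langle\omega_i,h_i\rangle-\langle\omega,h_i\rangle\le\mathcal R(x_i,y_i+h_i)-\mathcal R(x_i,y_i)-\langle\omega,h_i\rangle\to0.\qquad\square$$

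From now on $d_j=d_j(K)$. By Lemma 4 we have $d_j\to0$, so the nonincreasing function

$$H(t)=\sum_{j\ge0}\ln^+\frac{d_j}{t},\qquad t>0,$$

is finite. We also set $\underline\lambda=\min\{1,1/(8\max\{c_1,c_2\})\}$.

## 3. Main Results

The first method receives a tolerance $\epsilon$ and returns a point with residual at most $\epsilon$ and norm at most $\|s^*\|$. It maintains a convex set $C\subset\Sigma$ of candidates, a polyhedron $Q$ whose Gaussian centroid guides the search, and a metric $M$. An unsuccessful extragradient step leads either to a cut of $Q$ or to a dilation of $M$ along a subgradient. The widths limit the number of dilations, and this limits the number of cuts.

---

**Algorithm 1** Extragradient Method with Space Dilation

**Step 0:** Given $\epsilon>0$, set $\lambda=1$ and $n=1$.

**Step 1:** Start a *round*. Set $\sigma=n^{-1/2}$, $C=\Sigma$, $Q=\Pi$, $M=I$ and $T=D=0$. There is no incumbent.

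**Step 2:** If there is an incumbent $b$, and either $C=\emptyset$ or $T>2n(1+\|b\|^2)$, return $b$. Otherwise, if $D=n$, *abandon* the round: double $n$ and go to Step 1.

**Step 3:** Let $u$ be the Gaussian centroid of $Q$. If $\operatorname{dist}_M(u,C)\ge2\sigma$, let $\bar u$ be the $\|\cdot\|_M$-projection of $u$ onto $C$, make the *cut*

$$Q\leftarrow Q\cap\{z:\langle M(u-\bar u),z-u\rangle\le0\},\qquad T\leftarrow T+1,$$

and go to Step 2.

**Step 4:** Let $s=\arg\min\{\|z\|:z\in C,\ \|z-u\|_M\le2\sigma\}$. Compute $m$ and $r$ by (2). If necessary, halve $\lambda$ and recompute them until

$$4\lambda\big[\mathcal R(s,r)-\mathcal R(s,m)-\mathcal R(m,r)\big]\le\|s-m\|^2+\|m-r\|^2. \tag{5}$$

**Step 5:** If $\|s-m\|>\lambda\epsilon$, go to Step 6. Otherwise make $b=s$ the incumbent. If $\|b-u\|_M<2\sigma$, return $b$. If not, set $C\leftarrow C\cap\{z:\|z\|\le\|b\|\}$ and go to Step 2.

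**Step 6:** Choose $\omega\in\partial_2\mathcal R(m,r)$ with $s-r-\lambda\omega\in N_\Sigma(r)$, and set

$$\ell(z)=\mathcal R(m,r)+\langle\omega,z-r\rangle,\qquad C\leftarrow C\cap\{z:\ell(z)\le0\}.$$

If now $\operatorname{dist}_M(s,C)<4\sigma$, make the *dilation*

$$M\leftarrow M+\frac{\omega\otimes\omega}{\|\omega\|^2_{M^{-1}}},\qquad D\leftarrow D+1.$$

In either case go to Step 2.

---

By (R2), inequality (5) holds whenever $\lambda\le1/(4\max\{c_1,c_2\})$. Hence $\underline\lambda\le\lambda\le1$ at all times, and at most $\log_2(1/\underline\lambda)$ extragradient steps are rejected. Within a round, $C$ decreases, $M\succeq I$ increases, and $D\le n$.

The first lemma shows that the constraint added in Step 6 keeps $s^*$, and it measures how far that constraint is from $s$.

**Lemma 5.** *In Step 6 we have $\ell(s^*)\le0$ and $\ell(s)\ge\|s-m\|^2/(4\lambda)$. Every $z\in\Sigma$ with $\ell(z)\le0$ satisfies*

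$$\|r-z\|^2+\tfrac12\|s-m\|^2\le\|s-z\|^2. \tag{6}$$

*In particular, $\omega\ne0$.*

**Proof.** The subgradient inequality and (R1) give $\ell(s^*)\le\mathcal R(m,s^*)\le0$. Apply (4) to both subproblems in (2). For $z\in\Sigma$,

$$\begin{aligned}
\|r-z\|^2&\le\|s-z\|^2-\|s-r\|^2+2\lambda\ell(z)-2\lambda\mathcal R(m,r),\\
-\|s-r\|^2&\le-\|s-m\|^2-\|m-r\|^2+2\lambda\big[\mathcal R(s,r)-\mathcal R(s,m)\big].
\end{aligned}$$

Together with (5), these yield

$$\|r-z\|^2+\tfrac12\|s-m\|^2\le\|s-z\|^2+2\lambda\ell(z).$$

This proves (6), and the choice $z=s$ gives the bound on $\ell(s)$. Since $\ell(s)>0\ge\ell(s^*)$, we have $\omega\neq0$. □

Consequently, $s^*$ belongs to $C$ unless there is an incumbent with $\|b\|<\rho$. In particular, $C\ne\emptyset$ whenever Step 3 is reached. Lemma 2 keeps $\mu_\sigma(Q)$ positive. Thus every step is well defined.

The next lemma bounds the number of cuts.

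**Lemma 6.** *At any moment of a round at which $s^*\in C$, we have $T\le2n(1+\rho^2)$, and the Gaussian centroid $u$ of $Q$ satisfies $\|u\|\le2(1+\rho)$.*

**Proof.** Let $u_i,\bar u_i,M_i$ be the data of the $i$-th cut, and put $a_i=M_i(u_i-\bar u_i)/\|u_i-\bar u_i\|_{M_i}$. The point $s^*$ was in $C$ when this cut was made. The characterization of projections and the inequality $M\succeq M_i$ give

$$\langle a_i,s^*-u_i\rangle\le-\|u_i-\bar u_i\|_{M_i}\le-2\sigma,\qquad\|a_i\|_{M^{-1}}\le\|a_i\|_{M_i^{-1}}=1.$$

Let $W$ be spanned by $s^*$, the vectors $a_i$ and the vectors used in dilations. Then $M$ maps $W$ onto itself. Each dilation doubles the determinant, so $\det(M|_W)=2^D\le2^n$. The symmetric set

$$S=\{z\in W:|\langle a_i,z\rangle|\le2\sigma\text{ for all }i\le T\}$$

satisfies $s^*+S\subset Q$.

Under the law $N(0,\sigma^2M^{-1})$ on $W$, each $\langle a_i,z\rangle$ has variance at most $\sigma^2$. By Lemma 3, $S$ has probability at least $0.95^T$ under this law. Since $M\succeq I$, the density of $\mu=N(0,\sigma^2I_W)$ is at least $2^{-n/2}$ times the density of that law. Hence $\mu(S)\ge2^{-n/2}0.95^T$. By the symmetry of $S$,

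$$\mu(s^*+S)=e^{-n\rho^2/2}\int_S\cosh\big(n\langle s^*,z\rangle\big)\,d\mu(z)\ge e^{-n\rho^2/2}\mu(S).$$

Every cut passes through the current centroid, so Lemma 2 gives

$$e^{-n\rho^2/2}\,2^{-n/2}\,0.95^T\le\mu_\sigma(Q)\le(1-1/e)^T. \tag{7}$$

Since $\ln\big(0.95/(1-1/e)\big)>0.4$, we obtain $T\le\frac54n(\rho^2+\ln2)\le2n(1+\rho^2)$.

Finally, Jensen's inequality yields

$$e^{n\|u\|^2}\le\frac1{\mu_\sigma(Q)}\int_We^{n\langle u,z\rangle}d\mu(z)=\frac{e^{n\|u\|^2/2}}{\mu_\sigma(Q)}.$$

By (7), $\|u\|^2\le\rho^2+\ln2+4(1+\rho^2)\ln\frac{20}{19}\le2(1+\rho^2)$. □

The following lemma bounds the number of dilations.

**Lemma 7.** *Let $\omega_1,\dots,\omega_n\in K$ and $M_0=I$. Suppose that $M_i=M_{i-1}+t_i^{-2}\,\omega_i\otimes\omega_i$, where $t_i=\|\omega_i\|_{M_{i-1}^{-1}}\ge\tau>0$. Then $n\le8H(\tau/16)$.*

**Proof.** Let $\zeta_1\ge\dots\ge\zeta_n\ge0$ be the nonzero eigenvalues of $B=\sum_i\omega_i\otimes\omega_i$, padded with zeros. Since $M_n\preceq I+\tau^{-2}B$, taking determinants on the span of the $\omega_i$ gives

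$$2^n\le\prod_{i=1}^n(1+\zeta_i/\tau^2).$$

If $\dim V\le j$, Ky Fan's maximum principle gives

$$\sum_{i>j}\zeta_i\le\operatorname{tr}B-\operatorname{tr}(P_VBP_V)=\sum_i\operatorname{dist}(\omega_i,V)^2.$$

Thus $\sum_{i>j}\zeta_i\le nd_j^2$. Taking $j=\lfloor i/2\rfloor$, we get $\zeta_i\le2n\,d_{\lfloor i/2\rfloor}^2/i$.

Put $t=\tau/16$. Since $\ln(1+x)\le\sqrt x$ for $x\ge0$,

$$\ln\Big(1+\frac{\zeta_i}{\tau^2}\Big)\le\ln\Big(1+\frac n{128\,i}\Big)+2\ln^+\frac{d_{\lfloor i/2\rfloor}}t\le\sqrt{\frac n{128\,i}}+2\ln^+\frac{d_{\lfloor i/2\rfloor}}t.$$

Each width occurs for at most two indices $i$, and $\sum_{i\le n}i^{-1/2}\le2\sqrt n$. Summing gives $n\ln2\le0.18\,n+4H(t)$, and the claim follows. □

For $\epsilon>0$, let $\nu(\epsilon)$ be the largest integer $n\ge1$ such that

$$n\le\frac{32}{(\underline\lambda\epsilon)^2}\qquad\text{and}\qquad n\le8H\Big(\frac{\underline\lambda\,\epsilon^2\sqrt n}{256}\Big). \tag{8}$$

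If there is no such integer, put $\nu(\epsilon)=1$.

**Theorem 1.** *Assume (R1)–(R4). Algorithm 1 terminates and returns a point $b\in\Sigma$ with*

$$E(b)\le\epsilon\qquad\text{and}\qquad\|b\|\le\|s^*\|.$$

*It uses at most $20(1+\rho^2)\,\nu(\epsilon)+\log_2(1/\underline\lambda)$ extragradient steps.*

**Proof.** The proof has four parts.

*Part 1: the length of a round.* Consider the moment just before a cut. If $s^*\in C$, then $T\le2n(1+\rho^2)$ by Lemma 6. If $s^*\notin C$, there is an incumbent with $\|b\|<\rho$, and the test in Step 2 gives the same bound. A round therefore contains at most $2n(1+\rho^2)+1$ cuts.

We claim that every accepted extragradient step causes a dilation, is followed directly by a cut, or is the last one of the round.

Suppose first that Step 5 creates an incumbent and does not return. Then $b$ is the unique point of least norm in $C\cap\{z:\|z-u\|_M\le2\sigma\}$, and $\|b-u\|_M=2\sigma$. The updated set $C$ meets this ball only in $b$, so $\operatorname{dist}_M(u,C)=2\sigma$.

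Suppose next that Step 6 makes no dilation. Then $\operatorname{dist}_M(u,C)\ge4\sigma-\|s-u\|_M\ge2\sigma$.

In both cases $u$ and $M$ are unchanged. Hence either Step 2 returns or Step 3 makes a cut, which proves the claim. The round is therefore finite, and its number of accepted steps is at most

$$n+\big(2n(1+\rho^2)+1\big)+1\le5n(1+\rho^2). \tag{9}$$

*Part 2: the vectors $\omega$ belong to $K$.* If $s^*\in C$ in Step 4, Lemma 6 gives $\|s\|\le\|u\|+2\sigma\le4(1+\rho)$. Otherwise $\|s\|\le\|b\|<\rho$. In both cases $\|s-s^*\|\le5(1+\rho)$. Inequality (6) with $z=s^*$ now gives $\|r\|\le6(1+\rho)$ and $\|m\|\le(4+5\sqrt2)(1+\rho)\le12(1+\rho)$. Thus $\omega\in K$.

*Part 3: an abandoned round satisfies (8).* At a dilation we have $\|s-m\|>\lambda\epsilon$, and there is $z\in\Sigma$ with $\ell(z)\le0$ and $\|s-z\|_M<4\sigma$. By (6),

$$\underline\lambda\epsilon<\|s-m\|\le\sqrt2\,\|s-z\|<4\sqrt2\,\sigma.$$

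This gives the first inequality in (8). By Lemma 5,

$$\frac{\underline\lambda\epsilon^2}4\le\ell(s)-\ell(z)=\langle\omega,s-z\rangle\le4\sigma\|\omega\|_{M^{-1}}.$$

An abandoned round has $n$ dilations. Lemma 7 with $\tau=\underline\lambda\epsilon^2\sqrt n/16$ then gives the second inequality in (8).

It follows that the algorithm returns in a round with $n\le2\nu(\epsilon)$. The values of $n$ over all rounds sum to at most $4\nu(\epsilon)$. Using (9) and adding the rejected steps gives the stated count.

*Part 4: the output.* An incumbent satisfies $\|s-m\|/\lambda\le\epsilon$ with $\lambda\le1$, so $E(b)\le\epsilon$ by Lemma 1.

Suppose that the returned point has $\|b\|>\rho$. The norms of the incumbents do not increase within a round, so $s^*\in C$ throughout the final round. Then $C\ne\emptyset$, and Lemma 6 gives $T\le2n(1+\|b\|^2)$. Hence the return did not occur in Step 2.

A return in Step 5 means that the constraint $\|z-u\|_M\le2\sigma$ is inactive at $b$. By convexity, $b$ then has least norm in all of $C$, so $\|b\|\le\rho$. This is a contradiction. □

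We now turn Algorithm 1 into a method that needs no tolerance. Two schedules are used so that the same sequence adapts to both polynomial and exponential decay of the widths.

---

**Algorithm 2** Width-Adaptive Extragradient Method

**Step 0:** Start two processes. The first calls Algorithm 1 successively with $\epsilon=2^{-i}$, and the second with $\epsilon=2^{-2^i}$, for $i=1,2,\dots$

**Step 1:** Let the processes perform one extragradient step each in turn.

**Step 2:** After $k$ extragradient steps in total, let $s_k$ be the point returned by a completed call of smallest tolerance. If no call has been completed, put $s_k=P_\Sigma(0)$.

---

Put $\kappa(\alpha)=\max\{1/2,(2\alpha+1)/4\}$.

**Theorem 2.** *Assume (R1)–(R4), and let $\{s_k\}$ be generated by Algorithm 2. Then $\{s_k\}$ converges strongly to $s^*=P_{EP}(0)$, and*

$$\|s_k-s^*\|^2\le2\rho\operatorname{dist}(s_k,EP). \tag{10}$$

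*Moreover, for positive $A,\alpha,\beta,\gamma$, the following hold for all $k\ge k_0$.*

1. *In every case, $E(s_k)\le c\,k^{-1/2}$.*
2. *If $d_j\le A(j+1)^{-\alpha}$ for all $j$, then $E(s_k)\le c\,k^{-\kappa(\alpha)}$.*
3. *If $d_j\le Ae^{-\gamma j^\beta}$ for all $j$, then $E(s_k)\le\exp(-c\,k^{\beta/(1+\beta)})$.*
4. *If $d_0\le A$ and $d_p=0$ for some $p\ge1$, then $E(s_k)\le\exp(-c\,k/p)$.*

*In each item, $c>0$ and $k_0$ depend only on upper bounds for $\rho,c_1,c_2$ and on the constants in that item. In item 4, $c$ does not depend on $p$.*

**Proof.** By Theorem 1, $\|s_k\|\le\rho$ and $E(s_k)\to0$. Let $m_k$ be the minimizer in the definition of $E(s_k)$. By (4), for $y\in\Sigma$,

$$\langle s_k-m_k,y-m_k\rangle\le\mathcal R(s_k,y)-\mathcal R(s_k,m_k).$$

If a subsequence of $\{s_k\}$ converges weakly to $\bar s$, then so does the corresponding subsequence of $\{m_k\}$. By (R3), $\mathcal R(\bar s,y)\ge0$ for all $y\in\Sigma$. Thus $\bar s\in EP$ and $\|\bar s\|\le\rho$, which forces $\bar s=s^*$. Hence $s_k\rightharpoonup s^*$, and

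$$\|s_k-s^*\|^2=\|s_k\|^2-\rho^2+2\langle s^*,s^*-s_k\rangle\le2\langle s^*,s^*-s_k\rangle\to0.$$

For $z\in EP$ we have $\langle s^*,s^*-s_k\rangle\le\langle s^*,z-s_k\rangle\le\rho\|z-s_k\|$. This proves (10).

In the rest of the proof, $c'$ denotes a constant that may change from line to line. The first inequality in (8) gives $\nu(\epsilon)\le c'\epsilon^{-2}$ for $\epsilon\le1/2$. Under the hypothesis of item 2, put $J=(A/t)^{1/\alpha}$. Then

$$H(t)\le\alpha\sum_{i\ge1}\ln^+\frac Ji\le\alpha\int_0^J\ln\frac Jx\,dx=\alpha(A/t)^{1/\alpha}.$$

The second inequality in (8) now implies $n^{1+1/(2\alpha)}\le c'\epsilon^{-2/\alpha}$, that is, $n\le c'\epsilon^{-4/(2\alpha+1)}$.

Thus $\nu(\epsilon)\le c'\epsilon^{-1/\kappa}$, with $\kappa=1/2$ in item 1 and $\kappa=\kappa(\alpha)$ in item 2. Summing a geometric series, we see that the first process has completed its $i$-th call once $k\ge c'2^{i/\kappa}$. From then on $E(s_k)\le2^{-i}$. Taking the largest such $i$ proves items 1 and 2.

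Put $\Lambda=\ln^+(A/t)$. In item 3 we have $H(t)\le\Lambda\big(1+(\Lambda/\gamma)^{1/\beta}\big)$, and in item 4 we have $H(t)\le p\Lambda$. Also $\nu(\epsilon)\le1+8H(\underline\lambda\epsilon^2/256)$. Therefore the second process has completed its $i$-th call once $k\ge c'2^{i(1+1/\beta)}$ in item 3, and once $k\ge c'p\,2^i$ in item 4. From then on $E(s_k)\le2^{-2^i}$. Taking the largest such $i$ completes the proof. □

We next show that the exponents in items 1–3 cannot be improved under (R1)–(R4). We need a Lipschitz map with no approximate fixed points. Let $\mathcal A$ be the set of nonnegative sequences $(a_i)_{i\ge0}$ supported on at most two consecutive indices, with the $\ell^1$ metric. Let $e_0=(1,0,0,\dots)$.

**Lemma 8.** *There is a Lipschitz map $f:\mathcal A\to\mathcal A$ such that $\|f(a)\|_1\le4$ and $\|f(a)-a\|_1\ge1$ for all $a$. If $a$ is supported in $\{0,\dots,j\}$, then $f(a)$ is supported in $\{0,\dots,j+2\}$.*

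**Proof.** Define $P(\theta)_i=[1-|\theta-i|]_+$ for $\theta\ge0$, and $P(\theta)=e_0$ for $\theta<0$. Each nonzero $a\in\mathcal A$ is uniquely of the form $tP(\theta)$, with $t=\|a\|_1$ and $\theta\ge0$. For $a=0$ take $\theta=0$. With $\psi=\min\{1,[\theta-1]_+\}$, put

$$f(a)=\begin{cases}4(1-t\psi)\,e_0,&0\le t\le1,\\ 4\big(1-(2-t)\psi\big)P(\theta-2),&1\le t\le2,\\ 4P\big(\theta+\min\{4t-10,2\}\big),&t\ge2.\end{cases}$$

The formulas agree at $t=2$. They agree at $t=1$ because $\psi=1$ for $\theta\ge2$, while $P(\theta-2)=e_0$ for $\theta\le2$. The norm bound and the support property follow from the definition.

Consider the convex sector of sequences supported in $\{i,i+1\}$. Where $t\le1$, the map $f$ is affine, since $t\psi=\sum_{j\ge2}a_j$. Where $t\ge1$, both $t$ and $\theta=i+a_{i+1}/t$ are $1$-Lipschitz. Since $P$ is $2$-Lipschitz, $f$ has a Lipschitz constant on the sector that does not depend on $i$.

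Any $a,a'\in\mathcal A$ are joined through their coordinatewise minimum by two segments. Each segment lies in a sector, and their total length is $\|a-a'\|_1$. Hence $f$ is Lipschitz on $\mathcal A$.

It remains to bound the displacement.

- If $t\ge3$, then $a$ and $f(a)$ have disjoint supports, so their distance is at least $4$.
- If $2\le t\le3$, or if $t\le2$ and $\theta\le1$, then $\|f(a)\|_1=4\ge t+1$.
- If $t\le2$ and $\theta\ge1$, the supports are again disjoint, so the distance is $t+\|f(a)\|_1$. This is at least $1$, because $\|f(a)\|_1\ge4(1-t)$ when $t\le1$. □

A *deterministic method* chooses points $x_1,x_2,\dots$, where $x_k$ may depend arbitrarily on the functions $\mathcal R(x_1,\cdot),\dots,\mathcal R(x_{k-1},\cdot)$. An extragradient step uses two such functions. Thus the output after $k$ extragradient steps can be regarded as $x_{2k+1}$.

**Theorem 3.** *Let $\Pi=\Sigma=\ell^2$. There is an absolute constant $L$ with the following properties.*

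1. *For each $\alpha>0$ there is $A>0$ such that, for every deterministic method and every $N\ge1$, some bifunction satisfies (R1)–(R4) with $c_1=c_2=L$, $\rho\le1$, $d_j\le A(j+1)^{-\alpha}$ for all $j$, and*
$$\min_{k\le N}E(x_k)\ge N^{-\kappa(\alpha)}/150.$$
2. *For all $\beta,\gamma>0$ there is $c>0$ such that the same statement holds with $d_j\le17e^{-\gamma j^\beta}$ and*
$$\min_{k\le N}E(x_k)\ge\exp\big(-cN^{\beta/(1+\beta)}\big).$$

**Proof.** Choose positive integers $p,l$ with $pl\ge N$. Put $\Gamma=3^l\sqrt p$, and let $0<\eta\le1/\Gamma$. These parameters are fixed in Part 4. Put $\delta=1/50$ and $q=\lfloor50\delta^{-2}\ln(6N)\rfloor+1$.

Write $(v,y)\in\mathbb R^q\times\mathbb R^p$ for the first $q+p$ coordinates of $x$. Let $\hat v$ be the projection of $v/\eta$ onto the closed ball of radius $5$ centred at $0$. We shall take $\mathcal R(x,x')=\langle F(x),x'-x\rangle$, where $F$ depends only on $(v,y)$ and has values in $\mathbb R^q\times\mathbb R^p$. Then $E(x)=\|F(x)\|$.

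*Part 1: the construction.* Begin with a unit vector $\xi_0\in\mathbb R^q$, and attach the interval $[-p^{-1/2},p^{-1/2}]$ to each coordinate of $y$. When the method proposes $x_k$, with components $(v_k,y_k)$, we make two choices.

First, choose unit vectors $\xi_{2k-1}$ and $\xi_{2k}$ in turn. Each must have inner product at most $\delta$ in absolute value with every earlier $\xi_i$ and with $\hat v_1,\dots,\hat v_k$. Such vectors exist. By Hoeffding's inequality, a random sign vector divided by $\sqrt q$ violates one of these at most $3N$ conditions with probability at most $6Ne^{-q\delta^2/50}<1$.

Second, consider coordinate number $\lceil k/l\rceil$ of $y$, and denote it by $t$. Let its current interval have midpoint $t_0$ and length $w$.

- If $t\le t_0$ at $y_k$, put $\ell_k(y)=1-6(t-t_0)/w$ and keep the right third of the interval.
- Otherwise, put $\ell_k(y)=1+6(t-t_0)/w$ and keep the left third.

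Then $\ell_k(y_k)\ge1$, and $\ell_k\le0$ on the part that is kept. Hence the set

$$Y=\{y:\ell_k(y)\le0\text{ for all }k\le N\}$$

contains a point of norm at most $1$. The gradients $g_k$ of the functions $\ell_k$ are parallel to coordinate axes. On each axis their lengths are distinct members of $\{3\sqrt p,\dots,3^l\sqrt p\}$.

Define $\varphi_k=\min\{1,[\ell_k]_+\}$, $\Phi_0=0$, $\Phi_k=\max_{i\le k}\varphi_i$, and

$$\pi_k=\Phi_k-\Phi_{k-1},\qquad\chi=\Phi_N,\qquad G(y)=\sum_{k=1}^N\pi_k(y)\,g_k.$$

Set $\xi_i=0$ for $i>2N$. For a finitely supported nonnegative sequence $U$, define

$$\mathcal P(U)_i=\Big[U_i-\max_{|j-i|\ge2}U_j\Big]_+.$$

The map $\mathcal P$ takes values in $\mathcal A$, fixes every point of $\mathcal A$, and is $2$-Lipschitz in the supremum norm. For $z\in\mathbb R^q$, put

$$U(z)_i=[\langle z,\xi_i\rangle-\delta]_+,\qquad h(z)=\sum_if\big(\mathcal P(U(z))\big)_i\,\xi_i,$$

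with $f$ from Lemma 8. Finally, let

$$F(x)=\Big(\eta\big[\hat v-\chi(y)h(\hat v)\big],\ 8\eta^2G(y)\Big).$$

We check that the answer $F(x_k)$ does not depend on later choices. Since $\varphi_k(y_k)=1$, we have $\chi(y_k)=1$ and $\pi_i(y_k)=0$ for $i>k$. Also $U(\hat v_k)$ is supported in $\{0,\dots,2k-2\}$, so $h(\hat v_k)$ involves only $\xi_0,\dots,\xi_{2k}$. The construction is therefore consistent with the run of the method.

*Part 2: the hypotheses.* We have $\|h\|\le4$. Two elements of $\mathcal A$ differ in at most four coordinates, so $h$ is Lipschitz with an absolute constant. The function $\chi$ takes values in $[0,1]$ and is $\Gamma$-Lipschitz. Also $\|G\|\le\Gamma$.

The map $(\varphi_k)\mapsto(\pi_k)$ is continuous and piecewise linear. On each piece, its nonzero components are differences of successive record values of $(\varphi_k)$. It is therefore $2$-Lipschitz in the Euclidean norm. The linear map $y\mapsto(\langle g_k,y\rangle)_k$ and its adjoint have norm at most $2\Gamma$, because the lengths on each axis grow geometrically. Thus $G$ is $8\Gamma^2$-Lipschitz.

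Since $\eta\Gamma\le1$, the operator $F$ is Lipschitz with an absolute constant $L$. This gives (R2). Conditions (R3) and (R4) hold because $F$ is continuous, depends on finitely many coordinates, and has finite-dimensional range.

Let $\bar y\in Y$. If $\pi_k(y)>0$, then $\ell_k(y)\ge\varphi_k(y)=\Phi_k(y)$. Hence

$$\langle G(y),y-\bar y\rangle\ge\sum_k\pi_k\ell_k(y)\ge\sum_k(\Phi_k-\Phi_{k-1})\Phi_k\ge\tfrac12\chi(y)^2. \tag{11}$$

So $G(y)=0$ exactly when $\chi(y)=0$, that is, when $y\in Y$. It follows that $EP=\{x:v=0,\ y\in Y\}$ and $\rho\le1$. Moreover,

$$\eta\langle\hat v-\chi h(\hat v),v\rangle\ge\eta\|v\|\big(\|\hat v\|-4\chi\big)\ge-4\eta^2\chi^2.$$

For the last inequality, note that the middle expression is nonnegative if $\|v\|\ge5\eta$, and that $\|v\|=\eta\|\hat v\|$ otherwise. Adding $8\eta^2$ times (11) gives $\langle F(x),x-z\rangle\ge0$ for all $x$ and all $z\in EP$. This is (R1).

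Finally, $\|F\|\le9\eta+8\eta^2\Gamma\le17\eta$, and $K$ lies in the range of $F$. Therefore

$$d_j\le17\eta\ \ (j\ge0),\qquad d_j\le8\eta^2\Gamma\ \ (j\ge q),\qquad d_j=0\ \ (j\ge q+p). \tag{12}$$

*Part 3: the residuals.* Fix $k\le N$, and put $a=\mathcal P(U(\hat v_k))$ and $a'=f(a)$. Suppose that $\|\hat v_k-h(\hat v_k)\|\le\delta$.

The sequence $a'$ is supported in $\{0,\dots,2k\}$ and has sum at most $4$. Hence $|\langle\hat v_k,\xi_i\rangle-a_i'|\le5\delta$ for every $i$, and so $\|U(\hat v_k)-a'\|_\infty\le6\delta$. Applying $\mathcal P$ gives $\|a-a'\|_\infty\le12\delta$. Thus $\|a-f(a)\|_1\le48\delta<1$, which contradicts Lemma 8.

Since $\chi(y_k)=1$, we conclude that

$$E(x_k)\ge\eta/50,\qquad k\le N. \tag{13}$$

*Part 4: the parameters.* For item 1, take $p=N$, $l=1$ and $\eta=N^{-\kappa(\alpha)}/3$. Then $\eta\Gamma\le1$ and $8\eta^2\Gamma\le3N^{-\alpha}$. Since $q=O(\ln(6N))$, both $17\eta q^\alpha$ and $3N^{-\alpha}(q+N)^\alpha$ are bounded by a constant $A$ that depends only on $\alpha$. Now (12) and (13) give the claim.

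For item 2, take

$$p=\lceil N^{1/(1+\beta)}\rceil,\qquad l=\big\lceil\max\{N/p,\ \gamma(p+q)^\beta\}\big\rceil,\qquad\eta=1/\Gamma.$$

Then $\eta\le e^{-\gamma(p+q)^\beta}$, so (12) gives the bound on the widths. Since $q=O(p)$, we have $\ln(50/\eta)=O(N^{\beta/(1+\beta)})$, and (13) completes the proof. □

## 4. Applications

We first consider the variational inequality problem:

$$\text{Find } z\in\Sigma\text{ such that }\langle F(z),y-z\rangle\ge0,\quad\forall y\in\Sigma.$$

For $\mathcal R(x,y)=\langle F(x),y-x\rangle$, the quantities in Algorithm 1 become

$$m=P_\Sigma[s-\lambda F(s)],\qquad r=P_\Sigma[s-\lambda F(m)],\qquad\omega=F(m).$$

The residual is $E(x)=\|x-P_\Sigma[x-F(x)]\|$.

**Assumption 1.** The operator $F:\Pi\to\Pi$ is Lipschitz continuous and pseudomonotone on $\Sigma$. It maps weakly convergent sequences to norm convergent sequences, and the variational inequality has a solution.

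**Corollary 1.** *Under Assumption 1, Algorithm 2 converges strongly to the minimum-norm solution. The estimates of Theorem 2 hold with $K=\{F(x):x\in\Sigma,\ \|x\|\le12(1+\rho)\}$.*

**Proof.** Conditions (R1), (R3) and (R4) follow directly from Assumption 1. Condition (R2) follows from Lipschitz continuity and the identity $\mathcal R(x,z)-\mathcal R(x,y)-\mathcal R(y,z)=\langle F(x)-F(y),z-y\rangle$. □

Inequality (10) converts residual rates into rates in norm.

**Corollary 2.** *Let Assumption 1 hold. Suppose that there are $c,\theta>0$ with $\operatorname{dist}(x,EP)\le cE(x)^\theta$ for all $x\in\Sigma$ with $\|x\|\le\rho$. Then $\|s_k-s^*\|=O(E(s_k)^{\theta/2})$. If $\Pi=\mathbb R^p$ and both $F$ and $\Sigma$ are semialgebraic, such an error bound always holds, and $\{s_k\}$ converges R-linearly to $s^*$.*

**Proof.** The first assertion follows from (10). In the semialgebraic case, $E$ and $\operatorname{dist}(\cdot,EP)$ are continuous semialgebraic functions with the same zeros on the compact set $\{x\in\Sigma:\|x\|\le\rho\}$. For two such functions, the Łojasiewicz inequality [27] bounds each by a constant times a positive power of the other. Item 4 of Theorem 2 then gives the rate. □

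The same results apply to a class of fixed-point problems.

**Corollary 3.** *Let $\mathcal T:\Pi\to\Pi$ be a strict pseudocontraction with a fixed point. Suppose that $I-\mathcal T$ maps weakly convergent sequences to norm convergent sequences. With $\Sigma=\Pi$ and $F=I-\mathcal T$, Algorithm 2 converges strongly to the fixed point of least norm, and Theorem 2 bounds $\|s_k-\mathcal Ts_k\|$.*

**Proof.** The operator $I-\mathcal T$ is monotone and Lipschitz continuous, so Corollary 1 applies. □

## 5. Illustrations

The following examples are analytic. We report no numerical experiments.

**Example 1.** Let $\Pi=\Sigma=\mathbb R$ and $\mathcal R(x,y)=(x-1)(y-x)$, so that $E(x)=|x-1|$. In Algorithm 1 of [5], the step sizes $\lambda_k$ are bounded and $|r_k-s_k|=\lambda_k|1-\lambda_k|E(s_k)$. The update (3) reads

$$s_{k+1}-s_k=(1-\phi_k)(r_k-s_k)-\phi_k\delta_ks_k.$$

Suppose that a nonterminating run had $\sum E(s_k)<\infty$. Then $s_k\to1$, and summing this identity would show that $\sum\phi_k\delta_ks_k$ converges. This contradicts $\sum\phi_k=\infty$. Hence no nonterminating run has residual $O(k^{-a})$ with $a>1$, whatever admissible parameters are chosen. Algorithm 2 of the present paper converges geometrically on this problem.

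**Example 2.** Let $\Pi=L^2(0,1)$, and let $\Sigma$ be nonempty, bounded, closed and convex. Take a compact linear operator $J$, a function $g\in\Pi$ and a Lipschitz function $a:\Pi\to[1,2]$. Define

$$F(x)=a(Jx)\,J^*\big(\arctan(Jx)-g\big),$$

where $\arctan$ acts pointwise.

At each point, $F$ is a positive multiple of the gradient of a fixed continuous convex functional. Hence $F$ is pseudomonotone, and any minimizer of that functional over $\Sigma$ is a solution. The operator is Lipschitz because both factors are bounded and Lipschitz. Since $J$ is compact, Assumption 1 holds. Furthermore, $d_j$ is at most $\pi+2\|g\|$ times the $(j+1)$-st singular value of $J$. Theorem 2 gives the rates in Table 1, without any knowledge of the singular vectors of $J$.

**Table 1.** Guaranteed rates of Algorithm 2 in Example 2.

| Operator $J$ | Widths $d_j$ | Residual $E(s_k)$ |
|---|---|---|
| Integration | $O(j^{-1})$ | $O(k^{-3/4})$ |
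| Twofold integration | $O(j^{-2})$ | $O(k^{-5/4})$ |
| $p$-fold integration | $O(j^{-p})$ | $O(k^{-(2p+1)/4})$ |
| Dirichlet heat semigroup at time $1$ | $O(e^{-\pi^2j^2})$ | $O(\exp(-ck^{2/3}))$ |

## 6. Conclusions

The joint weak continuity assumed in [5] is a compactness condition, and it can be used to obtain speed as well as convergence. Under (R1)–(R4), Algorithm 2 converges strongly to the minimum-norm solution, with a residual rate determined by the Kolmogorov widths of the subgradients. For polynomial and stretched exponential widths, its exponents are optimal among deterministic methods on that class.

Two limitations remain. First, the method stores a growing number of vectors, and its centroid and projection computations are more expensive than (3). The gain is in the number of steps that use the bifunction. Second, the examples in Theorem 3 satisfy (R1) but are not claimed to be pseudomonotone. We do not know whether full pseudomonotonicity allows larger exponents.
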